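# Polynomial-Time Partial Common Principal Component Analysis Near the Statistical Limit

Claude

*Autonomous unpublished manuscript*

**Summary:** We study the recovery of eigenvectors shared by $n$ covariance matrices of dimension $p$, each observed through $T\ge2$ samples. The unshared parts are arbitrary and $p$ may exceed $T$. We assume bounded covariance matrices and moment conditions that hold for linear transforms of independent sub-Gaussian variables. We give a randomized polynomial-time estimator that finds every shared eigenvector whose joint gap $\Delta$ satisfies $\Delta^2\gtrsim p/(T\sqrt n)$, up to logarithmic factors. Its mean squared error is $O\{p/(nT\Delta^2)+p^2/(nT^2\Delta^4)\}$. For Gaussian data, $p\ge3$ and $\Delta$ below an absolute constant, this rate is minimax and the gap condition is necessary apart from the logarithms. The estimator also recovers the number of shared eigenvectors, provided all of them meet the gap condition and the unshared parts are comparably far from having one. Our search method further gives a randomized polynomial-time approximation scheme for the most nearly common eigenvector of any finite family of symmetric matrices, a problem that is NP-hard to solve exactly.

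**Key words:** Approximation scheme; Common eigenvectors; High dimension; Minimax rate; Semiparametric.

## 1. Introduction

Common principal component analysis (Flury, 1984) describes several covariance matrices by one set of eigenvectors. Its partial version, PCPCA (Flury, 1987), asks only that $k$ eigenvectors be shared. Building on Krzanowski (1984), Wang, Luo, Zhao and Caffo (2021) showed that these can be estimated wherever their eigenvalues lie in each spectrum. They take the eigenvectors of the average sample covariance matrix as candidates and rank them by a deviation from commonality. Their theory keeps $p$ fixed and requires the average covariance matrix to have distinct eigenvalues. Their test for $k$ assumes Gaussian data and uniformly distributed individual eigenvectors. They left open the rate of convergence, the case of large $p$, and an efficient and robust choice of $k$.

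Later high-dimensional work has concentrated on low-rank or spiked models (Shi and Al Kontar, 2024; Yang and Ma, 2025; Song et al., 2026; Yoon et al., 2026). The closest result is that of Agterberg (2026), who found the minimax rate for noisy low-rank matrices with a common column space and gave evidence of a gap between the statistical and computational thresholds. In those models the shared directions belong to a low-rank signal, from which a spectral method can start. In PCPCA a shared eigenvector may lie in the bulk of every spectrum, and the average matrix may be a multiple of the identity. One then has to find the near-zeros of a noisy nonconvex quartic on the sphere.

Existing algorithms do not settle this problem. Exact common eigenvectors can be found by linear algebra (Shemesh, 1984). Guarantees under noise are known when the whole family nearly commutes (He and Kressner, 2024) and for orthogonal tensors (Ma et al., 2016). Maehara and Murota (2011) block-diagonalize a family using the near-null space of a commutator operator, but in PCPCA the individual parts can fill that space with irrelevant directions. Covering nets give additive approximations to related optimization problems, with the inverse accuracy in the exponent of the running time (Brandão and Harrow, 2015).

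This paper shows that PCPCA has no computational barrier in the minimax sense, up to logarithmic factors. Under the moment conditions of Section 2, we construct a polynomial-time estimator that attains the minimax rate once the gap of a common eigenvector is a logarithmic factor above the level at which estimation becomes impossible. For a gap of constant order, that level is $nT^2\asymp p^2$. The estimator uses no structure in the individual parts and no eigengap in the average matrix. Under a separation condition it also finds $k$. Its central step locates the approximate common eigenvectors of arbitrary noncommuting matrices, with a loss in accuracy that does not depend on the dimension.

Section 2 gives the model. Section 3 presents the estimator and the approximation scheme, and Section 4 the lower bound. Section 5 discusses what remains open. All proofs are in the Supporting Information.

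## 2. Model and assumptions

Subject $i\in\{1,\dots,n\}$ provides mean-zero vectors $y_{i1},\dots,y_{iT}\in\mathbb R^p$ with covariance matrix
$$\Sigma_i=\sum_{j=1}^k\lambda_{ij}\gamma_j\gamma_j^\top+\Psi_i,\qquad \Psi_i\gamma_j=0. \tag{1}$$
Here $\gamma_1,\dots,\gamma_k$ are orthonormal and $k\ge0$ is as large as possible. Let $S_i$ and $\tilde S_i$ be the sample covariance matrices of two halves of the subject's data.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. We set $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, $[X,Y]=XY-YX$, and $\sin^2(u,v)=1-(u^\top v)^2$ for unit vectors. A scalar added to an operator stands for that multiple of the identity.

**Assumption A:**

(1) $p,T\ge2$, and the $\Sigma_i$ are nonrandom with $0\preceq\Sigma_i\preceq I$.

(2) The $2n$ symmetric matrices $S_i,\tilde S_i$ are independent, and $\mathbb ES_i=\mathbb E\tilde S_i=\Sigma_i$.

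(3) For a known $\kappa\ge1$, each error $E=S_i-\Sigma_i$ or $E=\tilde S_i-\Sigma_i$ satisfies, for all matrices $X$ and all $q\ge2$,
$$\mathbb E\langle X,E\rangle^2\le\frac{\kappa\|X\|_F^2}{T},\qquad(\mathbb E\|E\|^q)^{1/q}\le\kappa\Big(\sqrt{\tfrac{p+q}{T}}+\tfrac{p+q}{T}\Big).$$

Parts (2) and (3) hold if $y_{it}=\Sigma_i^{1/2}x_{it}$ and all entries of the $x_{it}$ are independent, standardized and uniformly sub-Gaussian. This follows from the variance formula for quadratic forms and from Vershynin (2018, Theorem 4.6.1). Dependence within each half is allowed as long as (3) holds. Random $\Sigma_i$ are handled by conditioning.

For a family $B=(B_1,\dots,B_m)$ of symmetric $p\times p$ matrices, $z\in\mathbb R^m$ and a unit vector $u$, define
$$H_B(z)=\sum_a(B_a-z_a)^2,\qquad z_B(u)=(u^\top B_au)_{a\le m},\qquad f_B(u)=\sum_a|B_au-(u^\top B_au)u|^2 .$$
The matrix $H_B(z)$ underlies the quadratic pseudospectrum of Cerjan et al. (2023). Expanding the squares gives
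$$u^\top H_B(z)u=f_B(u)+|z-z_B(u)|^2. \tag{2}$$
We drop the subscript for the family $A_i=\Sigma_i/\sqrt n$. The function $f$ vanishes exactly at the common eigenvectors. It is an unnormalized population version of the deviation from commonality of Wang et al. (2021).

DEFINITION 1: The *joint gap* $\Delta$ of a unit common eigenvector $\gamma$, with $\Sigma_i\gamma=\lambda_i\gamma$, and the *separation* $\omega$ of the individual parts are given by
$$\Delta^2=\min_{w\perp\gamma,\,|w|=1}\frac1n\sum_{i=1}^n|(\Sigma_i-\lambda_i)w|^2,\qquad \omega^2=\min_{u\perp\gamma_1,\dots,\gamma_k,\,|u|=1}f(u).$$
We set $\omega=\infty$ if $k=p$.

Maximality of $k$ makes $\omega$ positive. We have $\Delta\le1$, and $\Delta>0$ exactly when $\gamma$ is identifiable, that is, when no other direction has the same eigenvalues in all subjects. By Jensen's inequality, $\Delta$ is at least the eigengap of $\bar\Sigma=\sum_i\Sigma_i/n$ at $\gamma$. It can be much larger. If the subjects come in pairs $(I\pm V_i)/2$ with $V_i^2=I-\gamma\gamma^\top$, then $\bar\Sigma=I/2$ while $\Delta=1/2$.

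## 3. Estimation

The estimator has three stages. We replace the data by a denoised family of matrices, draw candidates from that family, and then refine and select the candidates.

### 3.1 *Denoising the family*

Following Maehara and Murota (2011), we attach to a family $B$ the operator $L_BX=\sum_a[B_a,[B_a,X]]$ on $\mathbb R^{p\times p}$. It satisfies $\langle X,L_BX\rangle=\sum_a\|[B_a,X]\|_F^2$. For a unit vector $u$, direct expansion gives
$$\langle uw^\top,L_B(ux^\top)\rangle=w^\top G_B(u)x,\qquad G_B(u)=H_B(z_B(u))+f_B(u). \tag{3}$$
In particular $\langle uu^\top,L_B(uu^\top)\rangle=2f_B(u)$. An unbiased estimator of $L=L_A$ is
$$\hat LX=\frac1{2n}\sum_{i=1}^n\big([S_i,[\tilde S_i,X]]+[\tilde S_i,[S_i,X]]\big).$$
Define $\hat G(u)$ by $w^\top\hat G(u)x=\langle uw^\top,\hat L(ux^\top)\rangle$, and let $\hat f(u)=u^\top\hat G(u)u/2$. Finally, put
$$\ell=2\log(npT),\qquad\delta=C_0\,\frac{p+\ell}{T}\Big(\sqrt{\frac\ell n}+\frac{\ell^2}{n}\Big),\qquad\|X\|_\delta^2=\langle X,(L+\delta)X\rangle .$$
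The noise level $\delta$ is $p/(T\sqrt n)$ up to logarithms. When $p\ge\ell$ and $n\ge\ell^3$, the extra factor is of order $\sqrt\ell$.

THEOREM 1: *For $0<\eta\le1/36$ there is $C_0=C_0(\kappa,\eta)\ge1$ with the following property. If Assumption A holds and $\delta\le1$, then with probability at least $1-e^{-\ell}$,*
$$|\langle X,(\hat L-L)Y\rangle|\le\eta\|X\|_\delta\|Y\|_\delta\quad\text{for all }X,Y. \tag{4}$$

The error is measured relative to $L$, as in the spectral sparsification of graphs (Spielman and Srivastava, 2011). This is what allows small gaps.

The operator $\hat L$ need not come from any family of matrices. We therefore look for $B_1,\dots,B_m$, with $m=p(p+1)/2$, such that
$$\sum_aB_a^2\preceq4I,\qquad(1-2\eta)(\hat L+\delta)\preceq L_B+\delta\preceq(1+2\eta)(\hat L+\delta). \tag{5}$$
These constraints are linear in $\sum_aB_a\otimes B_a$, viewed as an operator on the $m$-dimensional space of symmetric matrices. By the spectral theorem, that operator ranges over all positive semidefinite ones. Hence (5) is a semidefinite program. Similar programs are used to fit quantum noise models (Onorati et al., 2021).

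### 3.2 *Finding approximate common eigenvectors*

If $z_B(v)$ were known for an approximate common eigenvector $v$, one eigendecomposition of $H_B(z_B(v))$ would give a vector at least as good. The difficulty is that $z_B(v)$ lies in a space of dimension $m$. Algorithm 1 guesses it by simulating what physicists call repeated weak measurement.

---

**Algorithm 1** Drawing one candidate.

**Input:** Symmetric $p\times p$ matrices $B_1,\dots,B_m$ with $p\ge2$ and $\|B_a\|\le2$, and $0<\varepsilon\le1$.

(1) Let $x$ be a uniformly chosen standard basis vector, and let $N=\lceil30m\log(2p)/\varepsilon\rceil$.

(2) For $t=1,\dots,N$, draw $a_t$ uniformly from $\{1,\dots,m\}$ and draw $\sigma_t\in\{\pm1\}$ with probability $(1+\sigma_tx^\top B_{a_t}x/4)/2$. Replace $x$ by $(I+\sigma_tB_{a_t}/4)^{1/2}x$, rescaled to unit length.

(3) Set $\hat z=(4m/N)\sum_t\sigma_te_{a_t}\in\mathbb R^m$.

**Output:** A unit eigenvector $u$ for the smallest eigenvalue of $H_B(\hat z)$.

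---

THEOREM 2: *For every unit vector $v$ with $f_B(v)\le\varepsilon$, with probability at least $1/(8p^2)$ the output of Algorithm 1 satisfies*
$$f_B(u)+|z_B(u)-z_B(v)|^2\le123\,\varepsilon .$$

The theorem needs neither approximate commutativity nor a gap. Schmolke (2025) used simulated measurements to locate exactly invariant subspaces. The idea that matrix concentration lets a crude random guess replace a vector of expectations appears in Brandão and Harrow (2015). What is new here is a polynomial lower bound on the probability of a good guess.

The factor 123 can be brought arbitrarily close to one.

THEOREM 3: *Let $\sum_aB_a^2\preceq4I$ and $\eta,\varepsilon,\alpha\in(0,1]$. A randomized algorithm running in time $p^{O(1/\eta^2)}\operatorname{poly}\{m,\log(2/\varepsilon),\log(2/\alpha)\}$ returns, with probability at least $1-\alpha$, a unit vector $\hat u$ with*
$$f_B(\hat u)\le(1+\eta)\max\Big\{\min_{|u|=1}f_B(u),\ \varepsilon\Big\}.$$
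*For rational input, approximating the minimum within a factor $1+p^{-3}$ is NP-hard.*

The same minimum is the best constant in a sum-of-variances uncertainty relation for real observables (see Dammeier et al., 2015). In our setting, Theorem 3 gives a guarantee even when no eigenvector is exactly shared.

COROLLARY 1: *Under the conditions of Theorem 1, apply Theorem 3 to a solution of (5) with $\varepsilon=\delta$ and $\alpha=e^{-\ell}$. With probability at least $1-2e^{-\ell}$,*
$$f(\hat u)\le(1+10\eta)\min_{|u|=1}f(u)+2\delta .$$

### 3.3 *Estimating the common eigenvectors and their number*

From now on $\eta=1/36$. The refinement in Algorithm 2 is a debiased form of alternating minimization of (2) over $z$ and $u$.

---

**Algorithm 2** Estimating the common eigenvectors when $k$ is unknown.

**Input:** $S_i,\tilde S_i$ for $i=1,\dots,n$, and $\delta$.

(1) Solve (5). If no solution is found, return the empty set.

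(2) Run Algorithm 1 independently $\lceil8p^2\ell\rceil$ times with $\varepsilon=\delta$.

(3) From each candidate $u_0$, make $r=\lceil\ell\rceil$ updates, where $u_{t+1}$ is a unit eigenvector for the smallest eigenvalue of $\hat G(u_t)$.

(4) Keep $u_r$ if $\hat f(u_0)\le150\delta$, $\hat f(u_r)\le150\delta$ and $|u_0^\top u_r|\ge1/2$.

**Output:** A greedily chosen maximal subset $\mathcal U$ of the kept vectors with pairwise inner products at most $1/2$ in absolute value, and its size $\hat k$.

---

THEOREM 4: *Suppose Assumption A holds and $\delta\le1$. Call a common eigenvector resolvable if $\Delta^2\ge C_1\delta$, where $C_1=10^8$.*

*(1) For every resolvable $\gamma$,*
$$\mathbb E\min_{u\in\mathcal U}\sin^2(u,\gamma)\le C\Big(\frac p{nT\Delta^2}+\frac{p^2}{nT^2\Delta^4}\Big),$$
*where $C$ depends only on $\kappa$ and an empty minimum equals one.*

*(2) With probability at least $1-1/(npT)$, every $u\in\mathcal U$ has $f(u)\le160\delta$, and for each resolvable $\gamma$ exactly one $u\in\mathcal U$ has $|u^\top\gamma|\ge1/4$. That vector has $\sin(u,\gamma)\le0.01$.*

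*(3) If $\gamma_1,\dots,\gamma_k$ are all resolvable and $\omega^2\ge C_1\delta$, then $\hat k=k$ on the same event.*

The bound in (1) has no logarithmic factor. It does not depend on $k$, on $\omega$, or on the gaps of the other common eigenvectors, and the algorithm is not told $\Delta$. Part (2) limits false discoveries without any separation condition. Indeed, deleting the covariances between $u$ and $u^\perp$ makes $u$ exactly common, and changes the $\Sigma_i$ by $2f(u)$ in mean squared Frobenius norm.

### 3.4 *Computational complexity*

We count real arithmetic operations and treat random draws and symmetric eigendecompositions as standard primitives. On the event (4), the feasible set of (5) is polynomially bounded and contains a ball of radius $\eta\delta/\operatorname{poly}(p)$, as shown in Appendix D. The ellipsoid method therefore solves it in polynomial time. Steps (2) to (4) take $O(p^6\ell^2/\delta)$ operations, and $1/\delta\le T\sqrt n$. The total is a fixed polynomial in $n$, $p$ and $T$.

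## 4. Optimality

Estimated eigenvectors carry no labels. To define a single target, let $\mathcal P(\Delta)$ consist of the families with $0\preceq\Sigma_i\preceq I$ that have a common eigenvector $\gamma$ with joint gap at least $\Delta$ and $|\gamma^\top e_1|\ge0.9$. This $\gamma$ is unique up to sign, because distinct common eigenvectors with positive gaps are orthogonal.

THEOREM 5: *Let the $y_{it}\sim N(0,\Sigma_i)$ be independent. There is an absolute constant $c>0$ such that, for all $n,T\ge1$, $p\ge3$ and $0<\Delta\le c$,*
$$\inf_{\hat\gamma}\sup_{\mathcal P(\Delta)}\mathbb E\sin^2(\hat\gamma,\gamma)\ge c\min\Big\{1,\ \frac p{nT\Delta^2}+\frac{p^2}{nT^2\Delta^4}\Big\}.$$

On the event of Theorem 4(2), the member of $\mathcal U$ near $\gamma$ has $|u^\top e_1|>0.88$, and every other member has $|u^\top e_1|<0.7$. The member most aligned with $e_1$ therefore attains the minimax rate whenever $\Delta^2\ge C_1\delta$. When $\Delta^2\le p/(T\sqrt n)$, the risk of every estimator is bounded away from zero, whatever its running time.

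The first term of the rate is that of ordinary principal component analysis with $nT$ observations. The second is the cost of the unknown individual parts, and it dominates when $T<p/\Delta^2$. In that range, doubling the number of observations per subject is worth as much as quadrupling the number of subjects.

With noise variance $1/T$, the level $p/(T\sqrt n)$ is also the computational threshold of Agterberg (2026). In his low-rank model it lies above the statistical threshold. In PCPCA the individual parts make it a statistical threshold as well.

## 5. Discussion

Under Assumption A, shared eigenvectors can be found in polynomial time at nearly the smallest gap at which they can be found at all. The relevant gap is that of the whole family, so differences between subjects can identify a component that the average matrix hides.

Several limitations remain. The threshold in Theorem 4 exceeds that in Theorem 5 by logarithmic factors, and we have not determined the minimax rate between them. The estimator needs $\kappa$ and a bound on $\|\Sigma_i\|$. Our constants are large and (5) has order $p^4$ variables, so we make no claim about practical speed and report no numerical study. Avoiding the semidefinite program, calibrating $\delta$ from the data and allowing heavy tails are natural next problems.

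## Supporting Information

We use two published results. Let $Z_i$ be independent centered $d\times d$ random matrices, and put $\varsigma^2=\max(\|\sum_i\mathbb EZ_iZ_i^*\|,\|\sum_i\mathbb EZ_i^*Z_i\|)$.

**(F1)** For $q\ge\max\{2,\log(2d)\}$,
$$\Big(\mathbb E\Big\|\sum_iZ_i\Big\|^q\Big)^{1/q}\le C\big\{\sqrt q\,\varsigma+q(\mathbb E\max_i\|Z_i\|^q)^{1/q}\big\}.$$
This is Theorem A.1 of Chen et al. (2012), after symmetrization and Hermitian dilation.

**(F2)** If the $Z_i$ are symmetric with $\|Z_i\|\le b$, then $\mathbb P(\|\sum_iZ_i\|\ge t)\le2d\exp\{-t^2/(2\varsigma^2+2bt/3)\}$. If they are fixed symmetric matrices times independent standard normal variables, the bound holds with $b=0$ (Tropp, 2012).

### Appendix A. Proof of Theorem 1

Define self-adjoint operators on $\mathbb R^{p\times p}$ by $D_iX=[A_i,X]$, $F_iX=[S_i-\Sigma_i,X]/\sqrt n$ and $\tilde F_iX=[\tilde S_i-\Sigma_i,X]/\sqrt n$. With $\operatorname{sym}K=(K+K^*)/2$,
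$$\hat L-L=\operatorname{sym}\sum_iD_i(F_i+\tilde F_i)+\operatorname{sym}\sum_iF_i\tilde F_i. \tag{6}$$
Assumption A(3) gives $\mathbb E|Ex|^2\le\kappa p|x|^2/T$. Also $\langle V,[E,Y]\rangle=\langle VY^\top-Y^\top V,E\rangle$. Hence, for $F_i$ and likewise for $\tilde F_i$,
$$\mathbb EF_i^2\preceq\frac{4\kappa p}{nT},\qquad\mathbb E\langle V,F_iY\rangle^2\le\frac\kappa{nT}\|VY^\top-Y^\top V\|_F^2. \tag{7}$$
Put $Q=(L+\delta)^{-1/2}$ and $U_i=D_iQ$. Then $\sum_iU_i^*U_i\preceq I$. Since $\|D_i\|\le n^{-1/2}$, we also have $\|U_i\|\le\min\{1,(n\delta)^{-1/2}\}$.

LEMMA 1: *For an orthonormal basis $(X_b)$ of $\mathbb R^{p\times p}$ and any $Y$,*
$$\sum_{i,b}\|(U_iX_b)Y\|_F^2\le3p\|Y\|_\delta^2/\delta .$$
*The same bound holds with $Y$ multiplying on the left.*

*Proof.* Let $\mathcal V=\mathbb R^{p\times p}$. Let $D:\mathcal V\to\mathcal V^n$ have components $D_i$, so that $D^*D=L$, and put $U=DQ$. On $\mathcal V\oplus\mathcal V^n$ set
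$$\mathcal D=\begin{pmatrix}0&D^*\\D&0\end{pmatrix}.$$
Let $M$ multiply every matrix component on the right by $Y$. The sum in the lemma is the squared Hilbert–Schmidt norm $\|MU\|_{HS}^2$.

By the Leibniz rule, $(DM-MD)X=(X[A_i,Y])_i$. This map has squared Hilbert–Schmidt norm $p\langle Y,LY\rangle$. Up to sign, the other block of $[\mathcal D,M]$ is the adjoint of the same map with $Y^\top$ in place of $Y$. Since $\langle Y^\top,LY^\top\rangle=\langle Y,LY\rangle$, we get $\|[\mathcal D,M]\|_{HS}^2=2p\langle Y,LY\rangle$.

The function $\phi(x)=x/\sqrt{x^2+\delta}$ is $\delta^{-1/2}$-Lipschitz, and the lower left block of $\phi(\mathcal D)$ is $U$. In an eigenbasis of $\mathcal D$ with eigenvalues $d_j$, the entries of $[\phi(\mathcal D),M]$ are $\{\phi(d_j)-\phi(d_l)\}M_{jl}$. Therefore $\|MU-UM\|_{HS}^2\le2p\langle Y,LY\rangle/\delta$.

Finally, $\|UM\|_{HS}\le\sqrt p\,\|Y\|_F$ because $\|U\|\le1$. The triangle inequality and $(a+\sqrt2b)^2\le3(a^2+b^2)$ give the bound. Left multiplication is treated identically. ∎

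Write $\rho=(p+\ell)/T$. We apply (F1) with $d=p^2$ and $q=\ell$, using $n^{1/\ell}\le e$ to bound the maximum over $i$.

*Linear terms.* Let $Z_i=QD_iF_iQ=U_i^*F_iQ$. The first part of (7) gives
$$\sum_i\mathbb E\|Z_i^*X\|_F^2\le\frac{4\kappa p}{nT\delta}\|X\|_F^2 .$$
For $Y=QX$ we have $\|Y^\top\|_\delta=\|Y\|_\delta=\|X\|_F$. The second part of (7) and Lemma 1 then give
$$\sum_i\mathbb E\|Z_iX\|_F^2=\sum_{i,b}\mathbb E\langle U_iX_b,F_iY\rangle^2\le\frac{12\kappa p}{nT\delta}\|X\|_F^2 .$$
Moreover $\|Z_i\|\le2\|U_i\|\,\|S_i-\Sigma_i\|/\sqrt{n\delta}$. Using both bounds on $\|U_i\|$,
$$\Big(\mathbb E\Big\|\sum_iZ_i\Big\|^\ell\Big)^{1/\ell}\le C\Big(\ell\sqrt{\frac\rho{n\delta}}+\frac{\ell\rho}{n\delta}\Big)\le\frac{C}{\sqrt{C_0}} .$$
The same holds with $\tilde F_i$.

*Quadratic term.* The operators $F_i\tilde F_i$ are independent and centered. By (7) and independence, $\varsigma\le4\kappa p/(T\sqrt n)$. Also $(\mathbb E\|F_i\tilde F_i\|^\ell)^{1/\ell}\le C(\rho+\rho^2)/n$. Hence
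$$\Big(\mathbb E\Big\|Q\sum_iF_i\tilde F_i\,Q\Big\|^\ell\Big)^{1/\ell}\le\frac C\delta\Big\{\rho\sqrt{\frac\ell n}+\frac{\ell(\rho+\rho^2)}n\Big\}\le\frac C{C_0},$$
where we used $\ell\rho^2/n\le\delta^2/C_0^2$ and $\delta\le1$.

For large $C_0$, (6) now gives $(\mathbb E\|Q(\hat L-L)Q\|^\ell)^{1/\ell}\le\eta/e$. Markov's inequality proves (4). ∎

### Appendix B. Proof of Theorem 2

Put $\mu=z_B(v)$, $C_a=B_a-\mu_a$ and $H=\sum_aC_a^2$, so that $v^\top Hv\le\varepsilon$. For $\hat z\in\mathbb R^m$, let $W=\sum_a(\hat z_a-\mu_a)C_a$. Then
$$H_B(\hat z)=H-2W+|\hat z-\mu|^2 .$$
Let $u$ be a unit eigenvector for its smallest eigenvalue. It satisfies $u^\top(H-2W)u\le v^\top(H-2W)v$. For $g>0$, $J=H+g$ and $t<1/2$, it follows that
$$\|J^{-1/2}WJ^{-1/2}\|\le t\quad\Longrightarrow\quad u^\top Hu\le\frac{(1+2t)\varepsilon+4tg}{1-2t}. \tag{8}$$
Since $J^{-1}\preceq1/g$, we also have
$$\sum_a(J^{-1/2}C_aJ^{-1/2})^2\preceq1/g. \tag{9}$$
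Take $g=60\varepsilon$ and $t=1/4$. Call a sequence $\mathbf s=(s_1,\dots,s_N)$ of pairs $s=(a,\sigma)$ *good* if its $\hat z$ satisfies the hypothesis of (8). A good sequence gives $u^\top Hu\le123\varepsilon$, which by (2) is the required conclusion.

*The law of the sequence.* Define
$$K_s=\Big(\frac{I+\sigma B_a/4}{2m}\Big)^{1/2},\qquad k_s=\Big(\frac{1+\sigma\mu_a/4}{2m}\Big)^{1/2},$$
and let $K_{\mathbf s}=K_{s_N}\cdots K_{s_1}$ and $k_{\mathbf s}=\prod_jk_{s_j}$. In state $x$ the algorithm draws $s$ with probability $|K_sx|^2$. These probabilities telescope, so the sequence has law $P(\mathbf s)=\|K_{\mathbf s}\|_F^2/p$. Since $\sum_sK_s^2=I$, we have $\sum_{\mathbf s}|K_{\mathbf s}v|^2=1$.

*A reference law.* Under $P_0(\mathbf s)=k_{\mathbf s}^2$ the pairs are independent and $\mathbb E\hat z=\mu$. So $J^{-1/2}WJ^{-1/2}$ is the average of $N$ independent centered copies of $4m\sigma J^{-1/2}C_aJ^{-1/2}$. Each centered copy has norm at most $32m/g$. By (9), its second moment is at most $16m/g$. Thus (F2) gives
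$$P_0(\text{not good})\le2p\exp\{-Ng/(600m)\}\le(2p)^{-2}.$$

*Comparing the two laws.* For $|x|,|y|\le1/2$,
$$\tfrac12\sum_{\sigma=\pm1}\sqrt{(1+\sigma x)(1+\sigma y)}=1-\tfrac14\sum_{\sigma=\pm1}\big(\sqrt{1+\sigma x}-\sqrt{1+\sigma y}\big)^2\ge1-\tfrac14(x-y)^2 .$$
Apply this with $x=\mu_a/4$ and $y$ an eigenvalue of $B_a/4$. The positive semidefinite matrix $M=\sum_sk_sK_s$ then satisfies $M\succeq I-H/(64m)$. By Jensen's inequality and $N\varepsilon/m\le31\log(2p)$,
$$\sum_{\mathbf s}k_{\mathbf s}\,v^\top K_{\mathbf s}v=v^\top M^Nv\ge\Big(1-\frac\varepsilon{64m}\Big)^N\ge e^{-N\varepsilon/(63m)}\ge(2p)^{-1/2}.$$
Split the sum into good sequences and the rest, and apply the Cauchy–Schwarz inequality to each part:
$$(2p)^{-1/2}\le\{pP(\text{good})\}^{1/2}+P_0(\text{not good})^{1/2}.$$
The last term is at most $(2p)^{-1}\le(2p)^{-1/2}/2$. Hence $P(\text{good})\ge1/(8p^2)$. ∎

### Appendix C. Proof of Theorem 3

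*A packing bound.* Suppose unit vectors $v_j$ have $f_B(v_j)\le2r^2$ and the points $z_B(v_j)$ are more than $32r$ apart. We claim there are at most $8p^2$ of them. If $2r^2\le1$, apply Theorem 2 with $\varepsilon=2r^2$. The success events for different $j$ are disjoint because $2\sqrt{246}<32$, and each has probability at least $1/(8p^2)$. If $2r^2>1$, there is at most one vector because $|z_B(u)|\le2$ for all unit $u$.

*A local step.* Suppose $f_B(v)\le r^2$, $\mu=z_B(v)$ and $|z_0-\mu|\le50r$. Draw $\hat z\sim N(z_0,s^2I)$ with $s^2=\eta^2r^2/\{200\log(4p)\}$. Let $u$ be a unit eigenvector for the smallest eigenvalue of $H_B(\hat z)$. We claim that, with probability at least $p^{-O(1/\eta^2)}$,
$$f_B(u)+|z_B(u)-\mu|^2\le(1+\eta)r^2. \tag{10}$$
Use (8) with $\varepsilon=g=r^2$ and $t=\eta/10$. Its conclusion implies (10). Under $N(\mu,s^2I)$, its hypothesis has probability at least $1/2$, by (9) and (F2). The likelihood ratio of $N(\mu,s^2I)$ to $N(z_0,s^2I)$ has second moment $\exp(|z_0-\mu|^2/s^2)$ under the latter law. By the Cauchy–Schwarz inequality, the hypothesis has probability at least $\frac14\exp(-2500r^2/s^2)$ under $N(z_0,s^2I)$. This proves the claim.

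*The algorithm.* Use the scales $r_j^2=4(1+\eta)^{-j}$, $j=0,1,\dots$, as long as $r_j^2\ge\varepsilon$. Start with the single center $0$. At scale $j$, repeat the local step from every center, and retain the outputs with $f_B(u)\le2r_j^2$. The new centers are a maximal subset of their points $z_B(u)$ that are more than $32r_j$ apart. By the packing bound there are at most $8p^2$ centers. At the end, return the computed vector with the smallest $f_B$.

Let $v$ minimize $f_B$, and put $\mu=z_B(v)$ and $r_*^2=\max\{f_B(v),\varepsilon\}\le4$. The initial center is within $r_0$ of $\mu$. Suppose $r_j\ge r_*$ and some center is within $50r_j$ of $\mu$. If one repetition achieves (10), then some new center is within $(32+\sqrt2)r_j\le50r_{j+1}$ of $\mu$.

There are $j_{\max}=O\{\eta^{-1}\log(4/\varepsilon)\}$ scales. With $p^{O(1/\eta^2)}\log(2j_{\max}/\alpha)$ repetitions per center, all scales with $r_j\ge r_*$ succeed with probability at least $1-\alpha$. The last of them gives $f_B(u)\le(1+\eta)^2r_*^2$. Replacing $\eta$ by $\eta/3$ proves the first assertion.

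*Hardness.* The reduction is a standard use of Motzkin and Straus (1965). Take a $d$-regular graph on $p$ vertices with clique number $h$, and one matrix $e_je_l^\top+e_le_j^\top$ for each edge $\{j,l\}$. Then $f_B(u)=d-4\sum_{\text{edges}}u_j^2u_l^2$, whose minimum is $d-2+2/h$ by their theorem. Relative error $p^{-3}$ determines $h$, and rescaling the matrices does not affect it. Computing $h$ is NP-hard for complements of cubic graphs (Garey and Johnson, 1979). ∎

### Appendix D. Proofs of Corollary 1 and Theorem 4

Work on the event (4), where $(1-\eta)(L+\delta)\preceq\hat L+\delta\preceq(1+\eta)(L+\delta)$. The operator $\sum_iA_i\otimes A_i$ satisfies every inequality in (5) with slack at least $\eta\delta/2$. Adding a small multiple of the identity to it gives the center of the ball required in Section 3.4. Every feasible operator has trace at most $4p$, and every solution satisfies
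$$(1-3\eta)(L+\delta)\preceq L_B+\delta\preceq(1+4\eta)(L+\delta). \tag{11}$$

*Proof of Corollary 1.* Evaluating (11) at matrices $uu^\top$ and using Theorem 3 gives
$$(1-3\eta)\{2f(\hat u)+\delta\}\le(1+\eta)(1+4\eta)(2\min f+\delta)+2(1+\eta)\delta .$$
For $\eta\le1/36$ this implies the stated bound. ∎

Now let $\eta=1/36$ and fix a resolvable $\gamma$. Write $H=H(z(\gamma))$, $\|x\|_H^2=x^\top Hx$ and $R=\hat L-L$. Then $H\gamma=0$, and $|w|\le\|w\|_H/\Delta$ for $w\perp\gamma$. In particular $\sin(u,\gamma)\le\|u\|_H/\Delta$ for unit $u$. Define
$$\xi=\sup\big\{|\langle\gamma w^\top,R(\gamma\gamma^\top)\rangle|:\ w\perp\gamma,\ \|w\|_H=1\big\}.$$

LEMMA 2: *For every unit vector $u$, $(u^\top\gamma)^2\|u\|_H^2\le f(u)\le\|u\|_H^2$.*

*Proof.* By (2), $\|u\|_H^2=f(u)+|z(u)-z(\gamma)|^2$. Let $v$ be the projection of $u$ on $\gamma^\perp$. Then $z_i(u)-z_i(\gamma)=v^\top\{A_i-z_i(\gamma)\}v$. Hence $|z(u)-z(\gamma)|^2\le|v|^2\|u\|_H^2$. ∎

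LEMMA 3: *On the event (4), $\xi\le\sqrt\delta/4$. If $u$ is a unit vector with $\|u\|_H\le\Delta/10$, its update $u^+$ satisfies $\|u^+\|_H\le2\xi+\|u\|_H/2$.*

*Proof.* Subtracting $z_i(\gamma)$ from $A_i$ does not change its commutators. Hence, for all vectors $x,y$,
$$\|xy^\top\|_\delta\le\|x\|_H|y|+|x|\,\|y\|_H+\sqrt\delta\,|x||y|. \tag{12}$$
With (4), this gives $\xi\le2\eta\sqrt\delta$.

Put $h=\|u\|_H$. By (2) and (3), $G(u)\gamma=h^2\gamma$ and $|z(u)-z(\gamma)|\le h$. For $w\perp\gamma$, the triangle inequality gives
$$w^\top G(u)w\ge(\|w\|_H-h|w|)^2\ge0.81\|w\|_H^2 .$$
By (4), $\pm\{\hat G(u)-G(u)\}\preceq\eta\{G(u)+\delta\}$. So the smallest eigenvalue $\theta$ of $\hat G(u)$ is at most $2h^2+\delta$.

Write $u^+=a\gamma+w$ with $w\perp\gamma$. The bounds above and the eigenvalue equation give
$$\tfrac12\|w\|_H^2\le w^\top\{\hat G(u)-\theta\}w=-a\,\langle uw^\top,R(u\gamma^\top)\rangle .$$
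Next write $u=c\gamma+v$ with $v\perp\gamma$, so that $\|v\|_H=h$. The last inner product equals
$$c^2\langle\gamma w^\top,R(\gamma\gamma^\top)\rangle+c\langle vw^\top,R(\gamma\gamma^\top)\rangle+\langle uw^\top,R(v\gamma^\top)\rangle .$$
From (12) we have
$$\|\gamma\gamma^\top\|_\delta\le\Delta,\quad\|vw^\top\|_\delta\le3h\|w\|_H/\Delta,\quad\|uw^\top\|_\delta\le3\|w\|_H,\quad\|v\gamma^\top\|_\delta\le2h .$$
By (4), the inner product is therefore at most $(\xi+9\eta h)\|w\|_H$ in absolute value. Hence $\|u^+\|_H=\|w\|_H\le2\xi+h/2$. ∎

LEMMA 4: *Unconditionally, $\mathbb E\xi^2\le C\{p/(nT)+p^2/(nT^2\Delta^2)\}$.*

*Proof.* Fix $w\perp\gamma$ with $\|w\|_H=1$, and put $X=\gamma w^\top$ and $Y=\gamma\gamma^\top$. Since $D_iY=0$, (6) gives
$$2\langle X,RY\rangle=\sum_i\langle D_iX,(F_i+\tilde F_i)Y\rangle+\sum_i\big(\langle F_iX,\tilde F_iY\rangle+\langle\tilde F_iX,F_iY\rangle\big).$$
The summands are centered and independent over $i$. By (7), $\mathbb E\langle V,F_iY\rangle^2\le4\kappa\|V\|_F^2/(nT)$ for every fixed $V$. Since $\sum_i\|D_iX\|_F^2=1$, the first sum has variance at most $C/(nT)$. Conditioning on one factor and using both parts of (7), the second sum has variance at most $Cp|w|^2/(nT^2)\le Cp/(nT^2\Delta^2)$. Finally, $\xi^2$ is the sum of $\langle\gamma w^\top,RY\rangle^2$ over a basis of $\gamma^\perp$ that is orthonormal for $\|\cdot\|_H$. ∎

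*Proof of Theorem 4.* By (11), $f_B(\gamma)\le\delta$. By Theorem 2, except with probability $e^{-\ell}$, some candidate $u_0$ has $u_0^\top H_B(z_B(\gamma))u_0\le123\delta$. Evaluating (11) at $\gamma u_0^\top$ and using (3) then gives $\|u_0\|_H^2\le140\delta$.

Up to sign there are at most $p$ resolvable vectors. So with probability at least $1-(p+1)e^{-\ell}\ge1-1/(npT)$, (4) holds and each resolvable vector has such a candidate. We work on this event.

By (4), $|\hat f(u)-f(u)|\le\eta\{f(u)+\delta/2\}$. Thus $f\le140\delta$ implies $\hat f\le150\delta$, which in turn implies $f\le160\delta$. By Lemma 2,
$$f(u)\le160\delta\ \text{ and }\ |u^\top\gamma|\ge1/4\quad\Longrightarrow\quad\|u\|_H^2\le2560\delta\le10^{-4}\Delta^2. \tag{13}$$

For the candidate above, Lemma 3 gives $\|u_t\|_H^2\le140\delta$ for all $t$. Its final vector therefore passes Step (4). By maximality, some $u\in\mathcal U$ has absolute inner product above $1/2$ with that final vector, and hence $|u^\top\gamma|\ge1/4$. By (13), any member with $|u^\top\gamma|\ge1/4$ has $\sin(u,\gamma)\le0.01$, so $\mathcal U$ cannot contain two. This proves (2).

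The starting vector of this member has $f\le160\delta$, and by Step (4) its absolute inner product with $\gamma$ is at least $1/4$. So (13) applies to the starting vector. Iterating Lemma 3 gives $\|u\|_H\le4\xi+2^{-r}\Delta/100$. Consequently
$$\mathbb E\min_{u\in\mathcal U}\sin^2(u,\gamma)\le\frac{32\,\mathbb E\xi^2}{\Delta^2}+e^{-\ell}+\frac1{npT}.$$
Lemma 4 and $\Delta\le1$ prove (1).

For (3), take $u\in\mathcal U$ and put $z=z(u)$. The matrix $H(z)$ has an eigenvalue at most $f(u)\le160\delta$. By (2), it is at least $\omega^2>160\delta$ on the orthogonal complement of the $\gamma_j$. Its eigenvalue at $\gamma_j$ is $|z-z(\gamma_j)|^2$, so this quantity is at most $160\delta$ for some $j$. With $H$ defined from that $\gamma_j$, the triangle inequality gives $\|u\|_H\le2\sqrt{160\delta}$. Hence $\sin(u,\gamma_j)\le0.01$. Together with (2), this gives a bijection between $\mathcal U$ and $\{\gamma_1,\dots,\gamma_k\}$. ∎

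### Appendix E. Proof of Theorem 5

Put $d=p-1\ge2$. We construct covariance matrices bounded by $4I$ with joint gap at least $4\Delta$. Dividing them by four gives members of $\mathcal P(\Delta)$. All constants here are absolute.

*Step 1: reduction to an information bound.* Let $\pi$ be a law on $d\times d$ matrices $I/4\preceq\Psi\preceq4I$ that is invariant under orthogonal conjugation. Given $\Psi\sim\pi$, let $Z$ have $T$ independent $N(0,\Psi)$ rows, and let $q$ be the marginal density of $Z$. Define
$$\mathcal I(\pi)=\mathbb E\|Z+\nabla\log q(Z)\|_F^2 .$$
Suppose that, for independent $\Psi_i\sim\pi$,
$$\mathbb P\Big\{\frac1n\sum_i(\Psi_i-I)^2\succeq16\Delta^2\Big\}\ge\frac34. \tag{14}$$
We claim that the minimax risk is at least $c\min\{1,d^2/(n\mathcal I)\}$.

Let $\Sigma_i=\gamma\gamma^\top+\Psi_i$, with $\Psi_i\sim\pi$ acting on $\gamma^\perp$. One subject's data consist of a standard normal vector $x\in\mathbb R^T$ along $\gamma$ and an independent $Z\sim q$. Rotating $\gamma$ toward a unit vector $w\perp\gamma$ has score $-x^\top\{Z+\nabla\log q(Z)\}w$. By invariance, its variance is $\mathcal I/d$ all along the rotation. Integrating, the square roots of two such densities at angle $\theta$ are within $(\theta/2)\sqrt{\mathcal I/d}$ in $L^2$. The laws for $n$ subjects are then within $(\theta/2)\sqrt{n\mathcal I/d}$ in total variation.

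Take $s^2=\min\{1,d^2/(n\mathcal I)\}/100$ and $\gamma_\sigma=(\sqrt{1-s^2},\,s\sigma/\sqrt d)$ for $\sigma\in\{\pm1\}^d$. Neighboring vertices are at angle at most $4s/\sqrt d$, so their laws are within $0.2$ in total variation. Now condition each prior on the event in (14). This puts it inside the parameter space, and neighboring laws remain within $0.2+2/4=0.7$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator of $\sigma$ has expected Hamming error at least $(1-0.7)d/2$ at some vertex. Given $\hat\gamma$, choose $\hat\sigma$ to minimize $\sin(\hat\gamma,\gamma_{\hat\sigma})$. Since $\sin$ is a metric on lines,
$$4\sin^2(\hat\gamma,\gamma_\sigma)\ge\sin^2(\gamma_{\hat\sigma},\gamma_\sigma)\ge\frac{2s^2}d\,\#\{j:\hat\sigma_j\ne\sigma_j\}.$$
This proves the claim.

*Step 2: the first term.* The point mass at $(1+4\Delta)I$ satisfies (14) and has $\mathcal I\le16\Delta^2Td$. This gives the bound $c\min(1,a)$, where $a=p/(nT\Delta^2)$. The full rate is $a+na^2$, so the theorem follows when $n$ is below any fixed $n_0$. For $n\ge n_0$, it suffices to find $\pi$ satisfying (14) with $\mathcal I\le CT^2\Delta^4$.

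*Step 3: an inverse Wishart prior.* Let $\tau>0$ be below a small absolute constant. Put $\nu=\lceil d/\tau^2\rceil$, $b=\nu-d-1\ge\nu/2$ and $N=\nu+T$. Let $X$ and $Z_0$ be independent standard Gaussian matrices of sizes $\nu\times d$ and $T\times d$. Set
$$\Omega=X^\top X/b,\qquad\Psi=\Omega^{-1},\qquad Z=Z_0\Omega^{-1/2}.$$
Then $\mathbb E\Psi=I$, so $\mathbb E\|Z\|_F^2=Td$. Integrating out $\Omega$ gives $q(Z)\propto\det(b+Z^\top Z)^{-N/2}$. With $V=Z^\top Z(b+Z^\top Z)^{-1}$, it follows that
$$\langle Z,\nabla\log q\rangle=-N\operatorname{tr}V,\qquad\|\nabla\log q\|_F^2=\frac{N^2}b\operatorname{tr}(V-V^2).$$

Let $\Pi$ project $\mathbb R^N$ onto the column space of $Z_0$ stacked above $X$. It is a uniformly distributed projection of rank $d$. Its upper left $T\times T$ block has the same nonzero eigenvalues as $V$. Hence $\operatorname{tr}(V-V^2)$ is the sum of squares of the entries in its upper right $T\times\nu$ block.

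The diagonal entries of $\Pi$ are $\mathrm{Beta}\{d/2,(N-d)/2\}$. Together with $\Pi^2=\Pi$, this gives
$$\mathbb E\Pi_{jj}=\frac dN,\qquad\mathbb E\Pi_{jl}^2=\frac{d(N-d)}{N(N-1)(N+2)}\quad(j\ne l).$$
The information of this unbounded prior is therefore
$$\mathcal I_0=Td\Big\{\frac{\nu(N-d)}{b(N+1-2/N)}-1\Big\}=Td\,\frac{(d+1)(T+1)+2b/N}{b(N+1-2/N)}\le\frac{12T^2d^2}{\nu^2}.$$

*Step 4: truncation.* Let $\pi$ be the law of $\Psi$ given $\mathcal G=\{I/4\preceq\Omega\preceq4I\}$. The singular values of $X$ lie within $\sqrt d+t$ of $\sqrt\nu$ except with probability $2e^{-t^2/2}$. Hence $\beta=\mathbb P(\mathcal G^c)\le2e^{-\nu/32}$ and $\mathbb E\|\Omega-I\|^2\le C\tau^2$.

Put $Y=Z(I-\Omega)$ and $g(Z)=\mathbb P(\mathcal G\mid Z)$. Under either prior, $Z+\nabla\log q(Z)$ is the posterior mean of $Y$. With expectations taken under the unbounded prior, this gives
$$(1-\beta)\,\mathcal I(\pi)=\mathbb E\frac{\|\mathbb E(Y1_{\mathcal G}\mid Z)\|_F^2}{g(Z)} .$$
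Where $g\ge1/2$, the integrand is at most $4\|\mathbb E(Y\mid Z)\|_F^2+4\mathbb E(\|Y\|_F^21_{\mathcal G^c}\mid Z)$. The set where $g<1/2$ has probability at most $2\beta$, and there the integrand is at most $\mathbb E(\|Y\|_F^2\mid Z)$. Thus
$$\mathcal I(\pi)\le C\{\mathcal I_0+(\beta\,\mathbb E\|Y\|_F^4)^{1/2}\}.$$
Conditioning on $\Omega$ gives $\mathbb E\|Y\|_F^4\le3T^2\,\mathbb E(\operatorname{tr}\Omega+\operatorname{tr}\Psi)^2$. This is at most $CT^2d^2$, because the diagonal entries of $\Omega$ and $\Psi$ are distributed as $\chi^2_\nu/b$ and $b/\chi^2_{\nu-d+1}$. Since $\sqrt\beta\le C\nu^{-2}$, we obtain $\mathcal I(\pi)\le CT^2d^2/\nu^2\le CT^2\tau^4$.

*Step 5: the gap.* For a fixed unit vector $w$, under the unbounded prior,
$$|(\Omega-I)w|^2\ge|(I-ww^\top)\Omega w|^2=(w^\top\Omega w)\,\chi^2_{d-1}/b .$$
On $\mathcal G$ this is at least $\chi^2_{d-1}/(4\nu)$. We use the bound $\mathbb P(\chi^2_j\le j/2)\le e^{-j/16}$ with $j=n(d-1)$. Under $n$ independent draws from $\pi$, the seminorm defined by $\psi(w)^2=n^{-1}\sum_i|(\Omega_i-I)w|^2$ then satisfies
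$$\mathbb P\{\psi(w)^2<\tau^2/32\}\le(1-\beta)^{-n}e^{-n(d-1)/16}\le e^{-nd/40}.$$

By Markov's inequality, $\psi$ is $C\tau$-Lipschitz with probability at least $7/8$. A net of the unit sphere with sufficiently small constant mesh has at most $e^{Cd}$ points. For $n$ above an absolute constant $n_0$, a union bound gives $\min_{|w|=1}\psi(w)\ge\tau/8$ with probability at least $3/4$.

On $\mathcal G$ we have $(\Psi-I)^2\succeq(\Omega-I)^2/16$. So (14) holds with $\tau=128\Delta$, and then $\mathcal I(\pi)\le CT^2\Delta^4$. Step 1 completes the proof. ∎
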